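# Approximate Correlation Clustering Using Random Same-Cluster Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ailon, Bhattacharya and Jaiswal obtained a polynomial time $(1+\varepsilon)$-approximation for correlation clustering with $k$ clusters, given an oracle that says whether two vertices share an optimal cluster. Their algorithm chooses its queries so as to label a whole sample of vertices consistently. We ask whether the queries need to be chosen at all. Answers on independent random pairs may never link three vertices, and then they reveal only the second moments of the clusters. We show that optimality makes up for the missing information. For every fixed $\varepsilon>0$, the answers on $O_\varepsilon(k^2)$ random pairs give a $(1+\varepsilon)$-approximation for $\mathsf{MinDisAgree}$ in time polynomial in $n$, however large $k$ is. This holds for every instance if endpoints are drawn with probability inversely proportional to their degree. It holds for uniform pairs if the optimal clusters have size $\Omega(n/k)$. We also show that the exponent $2$ cannot be lowered unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. The main tool is an exchange inequality, which forces a fractional clustering built from the second moments of an optimal one to be almost integral.

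## 1 Introduction

The input to correlation clustering is a complete graph on a set $V$ of $n$ vertices, with each edge marked positive or negative. A partition of $V$ pays one unit for each negative edge inside a part and for each positive edge between parts. The problem $\mathsf{MinDisAgree}$ asks for a partition of least cost $OPT$. Throughout, $\mathcal C^*$ is a fixed optimal partition with at most $k$ clusters, and $k$ may grow with $n$.

The problem was introduced by Bansal et al. [5]. Charikar et al. [7] gave a $4$-approximation and proved $\mathsf{APX}$-hardness. The best ratio we know of is $1.387$ [12]. Giotis and Guruswami [13] found an approximation scheme for constant $k$, and Karpinski and Schudy [14] reduced its running time to $n^22^{O(k^6/\varepsilon^2)}$.

In the semi-supervised active clustering (SSAC) framework of Ashtiani et al. [4], an algorithm may ask whether two vertices of its choice lie in the same optimal cluster. This removes the exponential dependence on $k$.

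**Theorem 1 (Ailon, Bhattacharya and Jaiswal [1]).** *With $O(k^{14}\log k\log n/\varepsilon^6)$ same-cluster queries, a $(1+\varepsilon)$-approximation to the best $k$-clustering can be found with high probability in time polynomial in $n$, $k$ and $1/\varepsilon$.*

That algorithm samples vertices at random, but then picks its queries so as to sort the entire sample into clusters. In the older practice of semi-supervised clustering [21], the learner is simply handed the answers on some random pairs. *Do such answers suffice for an approximation scheme, with their number independent of $n$?*

The difficulty is that when $n$ is large, the pairs are disjoint. We then never see three vertices that are known to share a cluster, while sampling schemes need many. Nevertheless the answer is yes. Let $d(v)$ be one plus the number of positive edges at $v$.

**Theorem 2 (Main result: Upper bound).** *For every $\varepsilon>0$ there are a constant $Q$ and a randomized polynomial time algorithm with the following guarantee. It is given the graph, a distribution $\nu$ on $V$, and the oracle's answers on*
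$$q\ \ge\ Q\big/\min_v\,(\nu(v)d(v))^2$$
*independent pairs drawn from $\nu\times\nu$. With probability at least $9/10$ it returns a clustering of cost at most $(1+\varepsilon)OPT$. In particular, $O_\varepsilon(k^2)$ pairs suffice*

1. *for every instance, if $\nu(v)$ is proportional to $1/d(v)$;*
2. *for uniform $\nu$, if all clusters of $\mathcal C^*$ have size $\Omega(n/k)$.*

Both special cases follow because a vertex of an optimal cluster $C$ has $d(v)\ge|C|/2$, so that $\sum_v1/d(v)\le2k$. Uniform pairs do need some assumption, since they miss a hard instance placed next to a huge clique.

**Theorem 3 (Main result: Lower bound).** *Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, there is an $\varepsilon_0>0$ such that for no $\alpha>0$ can a polynomial time algorithm find a $(1+\varepsilon_0)$-approximation, with probability $1/2$, from $O(k^{2-\alpha})$ uniform pairs. This holds even when all degrees are equal and all optimal clusters have size $\Theta(n/k)$.*

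Thus the exponent is tight in both cases of Theorem 2. That theorem does not subsume Theorem 1. Our output may have more than $k$ clusters, and both $Q$ and the degree of the running time grow very quickly with $1/\varepsilon$.

Here is the idea of the upper bound in an idealized setting. Suppose vertices come in interchangeable types, so that cluster $c$ is a vector $p_c$ of type counts. The goal is to maximize $\sum_cw(p_c)$ for a quadratic form $w$. Random pairs reveal $X=\sum_cp_cp_c^{\top}$, which has many other factorizations.

A vector $x$ with $xx^\top\preceq X$ can be written as $\sum_cu_cp_c$ with $\|u\|_2\le1$. As long as $\alpha u_c\le 1$ for all $c$, we may open $\alpha x$ as a new cluster and rescale each $p_c$ by $1-\alpha u_c$. This cannot improve the optimum, so
$$\alpha\Big(w(x)+\sum_cu_c^2\,w(p_c)\Big)\le2\sum_cu_c\,w(p_c).$$
Put $\alpha=1$ and sum over a fractional clustering that consists of such vectors and has the correct first and second moments. Both sides become $2\sum_cw(p_c)$, so there is no slack. Hence no $x$ of positive value in the support admits $\alpha>1$. This means that some $u_c$ equals $1$, and $x$ is a true cluster.

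Actual graphs have no types, and Section 3 carries out the argument without them. The lower bound is short and comes first, in Section 2.

**Related Works.** Saha and Subramanian [20] find an optimal clustering with $2\,OPT$ adaptively chosen queries. Mazumdar and Saha [17] study exact recovery from queries and stochastic side information. In constrained correlation clustering [9], must-link and cannot-link pairs are requirements on the output and need not come from an optimum. Rao et al. [19] subsample the input edges, whereas we sample the solution. Moment methods for mixtures face the same ambiguity of second moments, and usually resolve it by observing triples [3]. We know of no earlier approximation scheme for correlation clustering with unbounded $k$ from a number of random answers independent of $n$.

Several of our ingredients are borrowed. Our convex program is a relative of the cluster LP of Cao et al. [6], and our cores are the atoms of [8, 6]. Partitioning by sampled neighbourhoods is a form of weak regularity [11, 16]. We also use ridge leverage scores [2] and the ball filtering of Lin and Vitter [15]. The advice argument in Section 2 is in the style of Fortnow and Santhanam [10].

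## 2 Sample Lower Bound

The lower bound in [1] assumes the Exponential Time Hypothesis, which has since been refuted (see [18]). We need only the following result, on which [1] also builds.

**Lemma 1 ([7]).** *There is a $\delta_0>0$ such that, for instances on $m$ vertices whose positive edges form a $4$-regular graph, it is $\mathsf{NP}$-hard to distinguish $OPT=m$ (yes-instances) from $OPT\ge(1+\delta_0)m$.*

*Proof of Theorem 3.* Let $\varepsilon_0=\delta_0/2$ and suppose the algorithm exists. Let $\mathcal Y$ be any nonempty set of yes-instances on $m$ vertices, and fix an optimal clustering of each. Put $t=m^{\lceil2/\alpha\rceil}$ and draw $G_1,\dots,G_t$ independently and uniformly from $\mathcal Y$. Join these blocks by negative edges. Then replace each vertex by a positive clique of $b$ twins, where $b$ is any polynomial in $m$.

A clustering of this graph of cost $b^2y$ yields clusterings of the $G_i$ of total cost at most $y$. To get them, keep one random twin of each vertex, and derandomize by conditional expectations. Hence the fixed optimal clusterings blow up to an optimal clustering, which the oracle uses. It has at most $k=tm$ clusters, of sizes between $b$ and $10b$.

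For large $m$ the number of pairs is at most $t^2/8$. So a given block contains both ends of some pair with probability at most $1/8$. Call block $i$ *solved* if the clustering obtained for $G_i$ costs less than $(1+\delta_0)m$. Every block costs at least $m$, so at least half the blocks are solved whenever the algorithm succeeds. A uniformly random block $i$ is therefore solved, and contains no pair, with probability at least $1/8$.

If block $i$ contains no pair, the answers do not depend on $G_i$. By averaging, we can fix $i$, the other blocks, the pairs, the answers and the coins so that an eighth of all $G_i\in\mathcal Y$ are solved. This gives a polynomial size circuit that accepts an eighth of $\mathcal Y$ and accepts no no-instance. Start with all yes-instances and repeat on those not yet accepted. After $O(m^2)$ rounds none remain, so $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎

## 3 Algorithm for $\mathsf{MinDisAgree}$ with Random Pairs

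### 3.1 Preliminaries

We identify sets with their indicator vectors. Let $B_{vv'}=1$ if $v=v'$ or the edge $vv'$ is positive, and $B_{vv'}=0$ otherwise. The row $B_v$ is the set of vertices *adjacent* to $v$, and $d(v)=|B_v|$. Put $A_{vv'}=2B_{vv'}-1$. For $x\in\mathbb R^V$ write
$$|x|=\sum_v|x_v|,\quad x(S)=\sum_{v\in S}x_v,\quad \mathrm{vol}(x)=\sum_vd(v)x_v,\quad w(x)=x^\top Ax .$$
Always $|w(x)|\le|x|^2$. For $x\in[0,1]^V$ we have $w(x)=2x^\top Bx-|x|^2\le\mathrm{vol}(x)$. Superscripts $\pm$ denote positive and negative parts. In this section $O(\cdot)$ hides only absolute constants.

The *value* of a clustering is $\sum_Cw(C)$. Its cost is half of $\mathrm{vol}(V)$ minus half its value, so we maximize value.

**Lemma 2.** *Given nonnegative vectors $y_1,\dots,y_r$ with $\sum_iy_i\le U$ for a set $U$, a clustering of $U$ of value at least $\sum_iw(y_i)$ can be found in polynomial time.*

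*Proof.* Independently put each $v\in U$ in cluster $i$ with probability $y_{iv}$, and otherwise make it a singleton. The expected value is $\sum_iw(y_i)+|U|-\sum_i\|y_i\|_2^2\ge\sum_iw(y_i)$. Derandomize by conditional expectations. ∎

For $v\in C\in\mathcal C^*$ let $\lambda_v=(AC)_v$. Moving a single vertex does not increase the value of $\mathcal C^*$, so
$$\lambda_v\ge0\quad\text{and}\quad\lambda_v\ge(AC')_v\ \text{ for all }C'\in\mathcal C^*.\tag{1}$$
In particular $v$ is adjacent to at least half of $C$, and $|C|\le2d(v)$.

### 3.2 Reduction to vertices of similar degree

The following lemma is essentially in [6]. We prove the form we need.

**Lemma 3.** *In polynomial time one can find disjoint sets, called cores, with these properties. Each core $K$ lies in a cluster $C_K\in\mathcal C^*$ with $|C_K|\le1.1|K|$, and its vertices have degree at most $2|K|$. The remaining vertices, called free, have total volume $O(OPT)$.*

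*Proof.* Compute a $4$-approximation [7]. For a vertex $v$ in its cluster $S$, let $e(v)=|B_v\triangle S|$. Then $\sum_ve(v)\le8\,OPT$. Call $v$ good if $e(v)\le|S|/50$. If at least $49/50$ of $S$ is good, its good vertices form a core.

A vertex that is not good has $d(v)\le51e(v)$. If $S$ gives no core, then $\sum_{v\in S}e(v)\ge|S|^2/2500$, while its good vertices have volume at most $2|S|^2$. This proves the volume bound.

Let $K$ be a core and $b=|K|/20$. Each $v\in K$ has $|B_v\triangle K|\le b$. If every optimal cluster held fewer than $15b$ vertices of $K$, making $K$ a cluster would gain at least $|K|(5b-2b-2b)>0$. So some $C\in\mathcal C^*$ holds at least $15b$.

By optimality, at least half the edges between $C\cap K$ and $C\setminus K$ are positive. This gives $|C\setminus K|\le2b$. A vertex $v\in K\setminus C$ would then have $(AC)_v\ge11b$ and $\lambda_v\le6b$, contradicting (1). ∎

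Note that distinct cores lie in distinct clusters. Fix a small $\gamma>0$ and put
$$\theta=\gamma^8,\qquad\delta=\gamma^{20},\qquad D=\exp(\gamma^{-21}).$$
The *scale* of a free vertex is its degree, and the scale of a vertex in a core $K$ is $|K|$. Choose $\sigma\in[0,1)$ uniformly. For each integer $j$, the vertices with scale in $(D^{j+\sigma-1},D^{j+\sigma}]$ form a *band*. For a band $W$ let $\mathrm{cut}(W)=\sum_{C\in\mathcal C^*}|C\cap W|\,|C\setminus W|$.

**Theorem 4.** *Let $Q$ be large enough in terms of $\gamma$. Let $W$ be a band whose free vertices have volume $M$, and suppose $\mathrm{cut}(W)\le\delta M$. With probability at least $1-\gamma$ over the pairs, we can find in polynomial time a clustering of $W$ of value at least $\sum_{C\in\mathcal C^*}w(C\cap W)-O(\gamma)M$.*

The whole algorithm is as follows.

> **PassiveMinDisAgree**
>
> (1) Compute the cores and split $V$ into bands.
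>
> (2) For each band:
>
> (2.1) Estimate second moments from the Yes answers and solve the programs (12).
>
> (2.2) Group and round each solution found, as in Section 3.6.
>
> (2.3) Keep the best among these clusterings and the clustering into cores and singletons.
>
> (3) Return the union of the clusterings kept.

*Proof of Theorem 2.* Take two vertices $v,v'$ of an optimal cluster $C$ that are not both in a core. Name them so that $v$ is free, with $d(v)\ge d(v')$ if both are free. Both scales lie in $[|C|/2,\,2d(v)]$. So the two fall in different bands with probability at most $4d(v)/(|C|\ln D)$. Summing and using Lemma 3,
$$\mathbb E\sum_W\mathrm{cut}(W)=O(\gamma^{21})\,OPT.$$

Splitting $\mathcal C^*$ along the bands loses value at most $\sum_W\mathrm{cut}(W)$. The bands with $\mathrm{cut}(W)>\delta M$ have expected total free volume $O(\gamma)OPT$. In every band, the clustering into cores and singletons has value at least $\sum_Cw(C\cap W)-2M$. With Theorem 4, the expected excess cost is therefore $O(\gamma)OPT$. Take $\gamma$ to be a small multiple of $\varepsilon$ and apply Markov's inequality. ∎

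It remains to prove Theorem 4. Let $\Delta$ be the top of the band's range. Let $F$ be its set of free vertices, which we may assume nonempty. Put $N=|F|/\Delta$, so that $\Delta^2N=\Delta|F|\le DM$.

The *fringe* of a core $K\subseteq W$ is $b_K=C_K\cap F$. A *piece* is a nonempty set $c=C\cap F$, where $C\in\mathcal C^*$ contains no core of this band. We write $\bar c$ for this $C$. Pieces and fringes partition $F$, and $|\bar c|\le2\Delta$. Put $w_c=w(c)$ and $\mathrm{cut}_c=|c|\,|\bar c\setminus c|$. Since $\lambda\ge0$,
$$|\lambda^\top c-w_c|\le\mathrm{cut}_c,\qquad\sum_cw_c^-\le\delta M,\qquad\sum_cw_c^+\le M.\tag{2}$$
For a vector $u$ indexed by pieces, let $Pu=\sum_cu_c\,c$. The unit vector of piece $c$ is $e_c$.

### 3.3 The exchange inequality

We need a way to say that two vectors look alike to the graph. For $f,g\in\mathbb R^F$ and an integer $L\ge0$, let
$$\langle f,g\rangle_L=\frac1{\Delta^2}\sum_{v,v'\in F}\kappa(v,v')f_vg_{v'},\qquad
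\kappa(v,v')=\frac{|B_v\cap B_{v'}\cap F|}{\Delta}\Big(1+\frac{|B_v\cap B_{v'}|}{\Delta}\Big)^L .$$
The entries of $\kappa$ lie in $[0,2^L]$, and its row sums are at most $2^L\Delta$. Expanding the power gives
$$\|f\|_L^2=\sum_{l=0}^L\binom Ll\Delta^{-l-3}\sum_{t_0\in F,\ t_1,\dots,t_l\in V}f(B_{t_0}\cap\dots\cap B_{t_l})^2.\tag{3}$$
So $\|\cdot\|_L$ is a seminorm that is nondecreasing in $L$, and $\|f\|_L\le2^{L/2}|f|/\Delta$. The term $l=0$ gives
$$|y^\top Bf|\le\Delta^{3/2}\|y\|_2\|f\|_L\qquad(y\in\mathbb R^F).\tag{4}$$

A *packing* is a finite family of weights $z_i>0$ and vectors $x_i\in[0,1]^F$ with $|x_i|\le2\Delta$ and $\sum_iz_ix_i\le F$. Put $\Lambda=2^{L+1}$. Let $x\otimes y$ be the operator $f\mapsto\langle y,f\rangle_L\,x$ on $\mathbb R^F$ modulo null vectors.

For a packing, the nonnegative matrix $(z_j\langle x_i,x_j\rangle_L)$ has row sums at most $\Lambda$. It has the same nonzero eigenvalues as $\sum_iz_i\,x_i\otimes x_i$, so this operator has norm at most $\Lambda$. Hence for any vectors $g_i$, in the Hilbert–Schmidt norm,
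$$\Big\|\sum_iz_i\,x_i\otimes g_i\Big\|_{HS}^2\le\Lambda\sum_iz_i\|g_i\|_L^2.\tag{5}$$
Also $\sum_iz_i\|x_i\|_L$ and $\sum_iz_i\|x_i\|_L^2$ are both at most $\Lambda N$.

**Lemma 4 (Exchange inequality).** *For each $\zeta\in(0,1)$ there are $L(\zeta)$ and $\eta(\zeta)>0$ such that the following holds. Let $x\in[0,2]^F$ have $|x|\le4\Delta$. Let $u$ satisfy $\|u\|_2\le2$ and $u_c\le1$ for all $c$. If $\|x-Pu\|_{L(\zeta)}\le\eta(\zeta)$, then*
$$w(x)+\sum_{c:\,|u_c|>\zeta}w_c^+u_c^2-\sum_cw_c^-u_c^2\ \le\ 2\lambda^\top x+O(\zeta)\Delta^2.\tag{6}$$

*Proof.* Put $J=\lceil1/\zeta\rceil$, $\tau_0=\zeta$ and $\tau_{j+1}=\zeta\tau_j^2/J$. For some $j<4J$, the pieces with $\tau_{j+1}<|u_c|\le\tau_j$ have $\sum u_c^2\le\zeta$. Call $c$ *heavy* if $|u_c|>\tau_j$, and *active* if $|u_c|>\tau_{j+1}$. There are at most $4/\tau_j^2$ heavy pieces and at most $4/\tau_{j+1}^2$ active ones. For the rest of this proof, sums over $c$ run over active pieces.

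*Step 1: a small region.* For each $y$ among $x$ and the heavy pieces with $|y|\ge\zeta\Delta$, sample $J$ vertices independently with probabilities proportional to $y$. Let $T_0$ be the list of samples. Let $R$ be the set of vertices of $F$ adjacent to a member of $T_0$. Then $|R|\le5J\Delta/\tau_j^2$, so $\tau_{j+1}|R|\le5\zeta\Delta$.

Write $y'$ for the restriction of a vector $y$ to $R$. For $y\ge0$ we have $w(y)-w(y')\le4(y-y')^\top By$. If we sampled from $y$, then
$$\mathbb E\,(y-y')^\top By=\sum_vy_v(By)_v\Big(1-\frac{(By)_v}{|y|}\Big)^J\le\frac{|y|^2}J\le16\zeta\Delta^2.$$
If $|y|<\zeta\Delta$, the same bound is trivial. The active pieces that are not heavy have $\sum u_c^2|w(c')|\le4\zeta\Delta^2$. So with probability at least $3/4$,
$$\text{left side of (6)}\ \le\ w(x')+\sum_cu_c^2\,w(c')+O(\zeta)\Delta^2.\tag{7}$$
If $T_0$ is empty, this already proves the lemma. Assume it is not.

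*Step 2: cells of interchangeable vertices.* Let $U$ be the union of the clusters $\bar c$ of the active pieces, and let $\omega=x+3U$. Then $\omega_v\le5$, and $|\omega|/\Delta$ lies between $\zeta$ and a function of $\zeta$. Sample a list $T_1$ of $m$ vertices independently with probabilities proportional to $\omega$. Partition $V$ into *cells* according to membership in $F$ and adjacency to each member of $T_0$ and $T_1$. The set $R$ is a union of cells.

Let $\mathbf A$ be the integral operator with kernel $A$ on $L^2(\omega/|\omega|)$. Let $\Pi$ be the operator that averages over cells. The kernel of $\mathbf A^2$ at $(v,v')$ is $\mathbb E_t\,A_{vt}A_{tv'}$. Its empirical version over $t\in T_1$ has mean squared error at most $1/m$, and as a function of $v$ it is constant on cells. Therefore
$$\mathbb E\,\|(I-\Pi)\mathbf A\|_{op}^4\le\mathbb E\,\|(I-\Pi)\mathbf A^2\|_{HS}^2\le1/m.$$

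Call $g$ *dominated* if $|g_v|\le\omega_v$ for all $v$, and put $\beta=\zeta\tau_{j+1}^2$. Take $m$ large in terms of $\zeta$. With probability at least $3/4$, every dominated $g$ satisfies
$$\sum_v\omega_v\,|(Ag-\Pi Ag)_v|\le|\omega|^2\,\|(I-\Pi)\mathbf A\|_{op}\le\beta\Delta^2.\tag{8}$$
Let $\mathrm{dis}(g,h)=\sum_S|g(S)-h(S)|$, where $S$ runs over cells. Since $w(g)-w(h)=(g-h)^\top A(g+h)$, dominated vectors then satisfy
$$|w(g)-w(h)|\le4\beta\Delta^2+(|g|+|h|)\,\mathrm{dis}(g,h).\tag{9}$$

*Step 3: the two vectors agree on cells.* Let $L=L(\zeta)$ be an upper bound on the total number of samples, and let $f=x-Pu$. On $F$, the indicator of a cell $S\subseteq R$ is a signed sum of at most $2^L$ intersections of neighbourhoods of samples. Each of these intersections involves a member of $T_0\subseteq F$.

The samples are independent, and each takes any given value with probability at most $5/(\zeta\Delta)$. By (3), the sum of $f$ over such an intersection has second moment at most $(5/\zeta)^L\Delta^2\eta(\zeta)^2$. So if $\eta(\zeta)$ is small enough, then $\sum_{S\subseteq R}|f(S)|\le\zeta\Delta$ with probability at least $3/4$. The inactive pieces contribute at most $\tau_{j+1}|R|$ to this sum, and hence
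$$\mathrm{dis}\Big(x',\sum_cu_cc'\Big)\le6\zeta\Delta.\tag{10}$$
Fix samples for which (7), (8) and (10) all hold.

*Step 4: the exchange.* We have $U'=\sum_cc'$. Obtain $p_c$ from $c'$ by spreading its mass in each cell $S$ uniformly over $U'\cap S$. Then $\sum_cp_c=U'$. Define
$$h=\sum_cu_cp_c,\qquad y_c=\bar c-c'+(1-u_c)p_c.$$
These vectors are dominated, and $h+\sum_cy_c=U$. Since $u_c\le1$, we have $y_c\ge0$. Also $|y_c|\le6\Delta$ and $\mathrm{dis}(y_c,\bar c-u_cc')=0$. By (9),
$$w(y_c)\ge w(\bar c)-2u_c\lambda^\top c'+u_c^2\,w(c')-4\beta\Delta^2 .$$
The error terms add up to at most $16\zeta\Delta^2$.

The vector $h$ does not change sign within a cell, and $x'\ge0$. So (10) gives $|h^-|\le6\zeta\Delta$ and $\mathrm{dis}(h^+,x')\le6\zeta\Delta$. By (9), $w(h^+)\ge w(x')-O(\zeta)\Delta^2$.

Now $h^++\sum_cy_c=U+h^-$. Removing the excess $h^-$ from the vectors $y_c$ changes their total value by at most $12\Delta|h^-|$. By Lemma 2, and because $\mathcal C^*$ is optimal on $U$,
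$$w(x')+\sum_cu_c^2\,w(c')\le2\sum_cu_c\lambda^\top c'+O(\zeta)\Delta^2 .$$

*Step 5: the right side.* Let $\varphi=\max(0,\max_cA\bar c)$, taken pointwise over active $c$. By (1), $\varphi\le\lambda$, with equality on $U$. The function $\tilde\varphi=\max(0,\max_c\Pi A\bar c)$ is constant on cells and takes values in $[0,2\Delta]$. By (8), $\sum_v\omega_v|\varphi_v-\tilde\varphi_v|\le4\zeta\Delta^2$. With (10), this gives
$$\sum_cu_c\lambda^\top c'=\varphi^\top\sum_cu_cc'\le\varphi^\top x'+20\zeta\Delta^2\le\lambda^\top x+20\zeta\Delta^2 .$$
Combining this with Step 4 and (7) proves (6). ∎

### 3.4 The convex program

We use further constants, chosen in the order
$$\zeta_0,\quad\tau,\quad\zeta_1,\quad1/L,\quad\eta,\quad\mu,\quad\xi .$$
Each is sufficiently small in terms of $\gamma$ and those before it. Write $L_0=L(\zeta_0)$ and $\eta_0=\eta(\zeta_0)$. In particular we require $\zeta_1\le\tau$, $L\ge\max(L_0,L(\zeta_1))$, $2\eta\le\eta(\zeta_1)$ and $\mu\le\eta_0^2$.

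Norms and inner products without a subscript refer to $L$. We write $o(1)$ for a quantity that tends to $0$ with $\xi$, uniformly over instances, when the earlier constants are fixed.

Let $X=\sum_cc\otimes c=PP^*$. Define the *leverage* of $x$ as $\ell(x)=\langle x,(X+\mu)^{-1}x\rangle$. Every piece has $\ell(c)\le1$, because $c\otimes c\preceq X$.

**Lemma 5.** *In polynomial time we can compute a list of solutions, each consisting of a packing $(z_i,x_i)$ and vectors $y_K\ge0$ with $\sum_iz_ix_i+\sum_Ky_K\le F$. With probability at least $1-\gamma$, one of them satisfies:*

- (a) $\|\sum_iz_i\,x_i\otimes x_i-X\|_{HS}^2=o(1)N$;
- (b) $\sum_iz_i(\ell(x_i)-1)^+=o(1)N$;
- (c) $\sum_iz_iw(x_i)\ge\sum_cw_c-o(1)M$;
- (d) $\sum_Kw(K+y_K)\ge\sum_Kw(K+b_K)-o(1)M$;
- (e) $\sum_iz_i\lambda^\top x_i\le\sum_cw_c+(\delta+o(1))M$.

*Proof. Estimates.* Give each sampled pair $(v,v')$ that was answered Yes the weight $1/(q\nu(v)\nu(v'))$. This is at most $d(v)d(v')/Q$. Let $\hat X_0$ be the weighted sum of $\{v\}\otimes\{v'\}$ over such pairs in $F\times F$. Let $\hat b_K$ be the weighted sum of $\{v'\}/|K|$ over such pairs in $K\times F$.

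These are unbiased estimates of $X+\sum_Kb_K\otimes b_K$ and of $b_K$. We have $\|\{v\}\|^2\le2^L/\Delta^2$, and $F\times F$ contains at most $2\Delta|F|$ Yes pairs. So the mean squared error of $\hat X_0$, and the total mean squared error of the $\hat b_K$, are at most
$$2\Delta|F|\cdot\frac{\Delta^2}Q\cdot\frac{4^L}{\Delta^4}\qquad\text{and}\qquad\sum_K\frac{|b_K|}{|K|}\cdot\frac{2|K|\Delta}Q\cdot\frac{2^L}{\Delta^2}.$$
Each is at most $\Lambda^2N/Q$. Take $Q=2\Lambda^2/(\gamma\xi)$. With probability at least $1-\gamma$, both squared errors are at most $\xi N$. Assume this from now on.

Call a family $(y_K)$ *plausible* if
$$y_K\ge0,\qquad\sum_Ky_K\le F,\qquad|y_K|\le|K|,\qquad\sum_K\|y_K-\hat b_K\|^2\le\xi N.$$
The fringes are plausible, and every plausible family has $\sum_K\|y_K-b_K\|^2\le4\xi N$. Compute a plausible family $(\tilde y_K)$. Let $\hat X$ be the positive semidefinite operator nearest to $\hat X_0-\sum_K\tilde y_K\otimes\tilde y_K$ in the Hilbert–Schmidt norm. By (5), $\|\hat X-X\|_{HS}^2=o(1)N$.

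Define $\hat\ell$ using $\hat X$ in place of $X$. The operator $E=(\hat X+\mu)^{-1}-(X+\mu)^{-1}$ has $\|E\|_{HS}\le\mu^{-2}\|\hat X-X\|_{HS}$. So every packing satisfies
$$\sum_iz_i|\hat\ell(x_i)-\ell(x_i)|\le\sum_iz_i\big\langle x_i,(E^2)^{1/2}x_i\big\rangle\le\Big\|\sum_iz_i\,x_i\otimes x_i\Big\|_{HS}\|E\|_{HS}=o(1)N.$$

*A net.* Let $m=\lceil2^L/\xi^2\rceil$. For each integer $1\le a\le2\Delta$ and each list of $m$ vertices of $F$, let $s$ put mass $a/m$ on each entry of the list. Consider the convex set
$$\{x\in[0,1]^F:\ |x|=a,\ \|x-s\|\le\xi a/\Delta\}.$$
There are polynomially many such sets. Each piece $c$ lies in one of them, since a random list from $c$, with $a=|c|$, has $\mathbb E\|s-c\|^2\le2^La^2/(m\Delta^2)$.

Let $\mathcal N_1,\mathcal N_2,\dots$ be the nonempty sets, and fix a point $s_i\in\mathcal N_i$ in each. Any $x\in\mathcal N_i$ has $|x|=|s_i|$ and $\|x-s_i\|\le2\xi|x|/\Delta$. By (4), $|w(x)-w(s_i)|=O(\xi)\Delta|x|$. Also $|\hat\ell(x)-\hat\ell(s_i)|=o(1)|x|/\Delta$. Thus any packing with $x_i\in\mathcal N_i$, where a set may be used repeatedly, satisfies
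$$\begin{gathered}
\Big\|\sum_iz_i\,x_i\otimes(x_i-s_i)\Big\|_{HS}^2=o(1)N,\qquad\sum_iz_i|\hat\ell(s_i)-\ell(x_i)|=o(1)N,\\
\sum_iz_i|w(s_i)-w(x_i)|=o(1)M.
\end{gathered}\tag{11}$$
Each $o(1)$ so far is at most $\sqrt\xi$ times a function of the earlier constants.

*The program.* For all integers $a_1,a_2\in[-n^2,n^2]$, we look for $z_i\ge0$, $\bar x_i\in z_i\mathcal N_i$ and a plausible family $(y_K)$ such that
$$\begin{gathered}
\sum_i\bar x_i+\sum_Ky_K\le F,\qquad\Big\|\sum_i\bar x_i\otimes s_i-\hat X\Big\|_{HS}^2\le\xi^{1/3}N,\\
\sum_iz_i(\hat\ell(s_i)-1)^+\le\xi^{1/3}N,\qquad\sum_iz_iw(s_i)\ge a_1-\xi^{1/3}M,\\
\sum_K\big(2K^\top Ay_K-|y_K|^2\big)\ge a_2.
\end{gathered}\tag{12}$$
This is a bounded convex program of polynomial size. We treat convex programs as solved exactly, since inverse polynomial accuracy only affects the $o(1)$ terms.

Take $a_1=\sum_cw_c$ and $a_2=\sum_K(2K^\top Ab_K-|b_K|^2)$. By (11), the pieces with unit weights and the fringes give a feasible point. Conversely, given any feasible point, put $x_i=\bar x_i/z_i$ whenever $z_i>0$. Then (11) gives (a), (b) and (c).

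Let $g_K=y_K-b_K$. Since $\sum_K\|y_K\pm b_K\|_2^2\le4|F|$, inequality (4) and Cauchy–Schwarz give
$$\sum_K|(y_K\pm b_K)^\top Bg_K|=o(1)M.$$
For $y\ge0$ we have $w(K+y)=w(K)+2K^\top Ay-|y|^2+2y^\top By$. So the last constraint of (12) gives (d).

For (e), note that $w(K+y_K)-w(K+b_K)\le2(K+b_K)^\top Ag_K+2g_K^\top Bg_K$. So (d) implies $\sum_K(K+b_K)^\top Ag_K\ge-o(1)M$. By (1), $C_K^\top Ag_K\le\lambda^\top g_K$. Moreover $K+b_K=C_K\cap W$ and $|g_K|\le|C_K\cap W|$. Hence
$$\sum_K\lambda^\top g_K\ge-\sum_K|C_K\cap W|\,|C_K\setminus W|-o(1)M.$$
Finally $\sum_iz_ix_i\le\sum_cc-\sum_Kg_K$ and $\lambda\ge0$. Together with (2) and $\mathrm{cut}(W)\le\delta M$, this gives (e). ∎

### 3.5 The solution is almost integral

Fix a solution satisfying (a)–(e), and call its indices $i$ *candidates*. For the analysis only, we express each $x_i$ in terms of the pieces. Put $\tilde u_i=P^*(X+\mu)^{-1}x_i$. Then $x_i-P\tilde u_i=\mu(X+\mu)^{-1}x_i$, and
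$$\ell(x_i)=\|\tilde u_i\|_2^2+\|x_i-P\tilde u_i\|^2/\mu .$$
Let $u_i=\tilde u_i/\max(1,\sqrt{\ell(x_i)})$ and $r_i=x_i-Pu_i$. Then $\|u_i\|_2\le1$. Also $\|r_i\|$ is at most $\|x_i\|$, and at most $\sqrt\mu+(\ell(x_i)-1)^+\|x_i\|$. Multiplying these two bounds and using (b),
$$\sum_iz_i\|r_i\|^2\le(\Lambda\sqrt\mu+o(1))N.\tag{13}$$

Let $Y=\sum_iz_iu_iu_i^\top$, $\Gamma=P^*P$ and $H=\Gamma(\Gamma+\mu)^{-1}$, so that $0\preceq H\preceq I$. We have
$$Y=P^*(X+\mu)^{-1}Z(X+\mu)^{-1}P,\qquad Z=\sum_i\frac{z_i\,x_i\otimes x_i}{\max(1,\ell(x_i))}.$$
With $X$ in place of $Z$, this expression equals $H^2$. By (a), (b) and (5), $\|Z-X\|_{HS}^2=o(1)N$. Hence $\|Y-H^2\|_{HS}^2=o(1)N$. By Cauchy–Schwarz, whenever $0\le a_c\le2\Delta|c|$ and $0\preceq T\preceq I$,
$$\sum_ca_c\,\big|(TYT)_{cc}-(TH^2T)_{cc}\big|=o(1)M.\tag{14}$$

Call a candidate *large* if $|x_i|\ge\tau\Delta$, and *regular* if in addition $\|r_i\|\le\eta$. The large candidates have total weight at most $N/\tau$. By (13) and the choice of $\tau$ and $\mu$,
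$$\sum_{i\text{ not regular}}z_i|w(x_i)|\le\tau\Delta|F|+\frac{4\Delta^2}{\eta^2}\sum_iz_i\|r_i\|^2\le\delta M.\tag{15}$$

The next lemma says that the pieces of positive value are robustly linearly independent.

**Lemma 6.** *If $0\preceq T\preceq I$ and $\|PTe_c\|_{L_0}\le\eta_0$ for all $c$, then $\sum_cw_c^+T_{cc}\le\sqrt{2\delta}\,M$.*

*Proof.* If $T_{cc}>\zeta_0$, Lemma 4 with $x=0$ and $u=Te_c$ gives
$$w_c^+T_{cc}^2\le\sum_{\tilde c}w_{\tilde c}^-T_{\tilde cc}^2+O(\zeta_0)\Delta^2 .$$
If $T_{cc}\le\zeta_0$, this is trivial. The left side is also at most $|c|^2$, so the error term may be replaced by $O(\sqrt{\zeta_0})\Delta|c|$. Summing over $c$ and using (2),
$$\sum_cw_c^+T_{cc}^2\le\delta M+O(\sqrt{\zeta_0})DM\le2\delta M.$$
Now apply Cauchy–Schwarz with $\sum_cw_c^+\le M$. ∎

The exchange inequality ignores small coordinates of $u_i$. We show that they carry little value.

**Lemma 7.** $\displaystyle\sum_{i\text{ regular}}z_i\sum_{c:\,|u_{ic}|>\tau}w_c^+u_{ic}^2\ \ge\ \sum_cw_c^+-O(\sqrt\delta)M.$

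*Proof.* The sum over all $i$ and $c$ is $\sum_cw_c^+Y_{cc}$. We have $(I-H)\Gamma(I-H)\preceq\mu I$, so Lemma 6 applies to $I-H$. Since $H^2\succeq I-2(I-H)$, estimate (14) shows that the full sum is at least $\sum_cw_c^+-O(\sqrt\delta)M$. It remains to bound the omitted terms.

Let $\Gamma_0$ be the Gram matrix of the pieces under $\langle\cdot,\cdot\rangle_{L_0}$. Its entries are nonnegative, and its row sums are at most $\Lambda_0=2^{L_0+1}$. Put $m=\lceil\Lambda_0/\eta_0^2\rceil$ and $T=(I-\Gamma_0/\Lambda_0)^m$. Then $T\Gamma_0T\preceq\eta_0^2I$, so Lemma 6 applies to $T$. Define
$$\Psi f=\frac1{\Lambda_0}\sum_{j=0}^{m-1}(I-\Gamma_0/\Lambda_0)^j\,\big(\langle c,f\rangle_{L_0}\big)_c .$$
The constant $C_0=2^m\Lambda_0$ depends only on $\zeta_0$, and we have
$$\Psi P=I-T,\qquad|\Psi f|\le C_0|f|/\Delta,\qquad\|\Psi f\|_2\le C_0\|f\|.$$
Therefore $u_i=t_i+g_i$, where $t_i=\Psi x_i$ and $g_i=Tu_i-\Psi r_i$.

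If $|u_{ic}|\le\tau$, then $u_{ic}^2\le\tau|t_{ic}|+(u_{ic}^2+g_{ic}^2)/2$. If $i$ is not large, then $|t_{ic}|\le C_0\tau$. In both cases $u_{ic}^2\le2C_0\tau|t_{ic}|+2g_{ic}^2$. As $w_c^+\le4\Delta^2$, these terms contribute at most
$$8C_0^2\tau\Delta^2N+4\sum_cw_c^+(TYT)_{cc}+16C_0^2\Delta^2\sum_iz_i\|r_i\|^2 .$$
The first term is at most $\delta M$ by the choice of $\tau$, and so is the last by (13). The middle term is $O(\sqrt\delta)M$ by (14), Lemma 6 and $TH^2T\preceq T$.

The other omitted terms have $\|r_i\|>\eta$. They contribute at most $\delta M$, as in (15). ∎

Call a candidate $i$ *faithful to $c$* if it is regular and $u_{ic}>1-\theta$. This can hold for at most one $c$.

**Lemma 8.** *The candidates that are faithful to no piece satisfy $\sum z_i\,w(x_i)^+=O(\gamma^2)M$.*

*Proof.* By (15), it is enough to consider regular candidates. Let $\pi_i=\sum_cw_c^-u_{ic}^2$. By (2) and (14), $\sum_iz_i\pi_i\le2\delta M$. Put
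$$\Phi_i=w(x_i)+\sum_{c:\,|u_{ic}|>\tau}w_c^+u_{ic}^2-\pi_i .$$
By (c), (15) and Lemma 7,
$$\sum_{i\text{ regular}}z_i\Phi_i\ge2\sum_cw_c-O(\sqrt\delta)M .$$

For regular $i$, Lemma 4 gives $\Phi_i\le2\lambda^\top x_i+O(\zeta_1)\Delta^2$. If $i$ is not faithful, the lemma also applies to $(1+\theta)x_i$ and $(1+\theta)u_i$. Dividing by $(1+\theta)^2$ then gives
$$\Phi_i\le(2-\theta)\lambda^\top x_i+O(\zeta_1)\Delta^2 .$$
The weighted error terms add up to $O(\zeta_1)\Delta^2N/\tau\le\delta M$. By (e), therefore,
$$\sum_{i\text{ regular}}z_i\Phi_i\le2\sum_cw_c+O(\delta)M-\theta\sum_{i\text{ regular, not faithful}}z_i\lambda^\top x_i .$$
Comparing the two bounds, the last sum is $O(\sqrt\delta/\theta)M=O(\gamma^2)M$. The lemma follows, because $w(x_i)^+\le2\lambda^\top x_i+\pi_i+O(\zeta_1)\Delta^2$ for regular $i$. ∎

### 3.6 Rounding

If $i$ is faithful to $c$, then $\|u_i-e_c\|_2^2\le2\theta$. Since the pieces are disjoint,
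$$x_i-c=f_i+r_i,\qquad\text{where }\|f_i\|_\infty\le\sqrt{2\theta}\ \text{ and }\ \|r_i\|\le\eta.\tag{16}$$
By (4), every $y\in[0,1]^F$ with $|y|\le2\Delta$ then satisfies
$$|y^\top B(x_i-c)|\le\sqrt{2\theta}\,\mathrm{vol}(y)+2\eta\Delta^2.\tag{17}$$
Large candidates have volume at least $\tau\Delta^2/D$. So by the choice of $\eta$, we have $2\eta\Delta^2\le\frac12\sqrt\theta\,\mathrm{vol}(x_j)$ for every large $j$.

**Lemma 9.** *If $i$ is faithful to $c$, then $w(x_i)\le w_c+2\,\mathrm{cut}_c+O(\gamma^2)(\mathrm{vol}(x_i)+\mathrm{vol}(c))$.*

*Proof.* Inequality (17), with $y=x_i$ and with $y=c$, bounds $x_i^\top Bx_i-c^\top Bc$. It remains to bound $|c|^2-|x_i|^2$, and we may assume $|c|\ge|x_i|\ge\tau\Delta$.

If $|\bar c\setminus c|>|c|/2$, then $|c|^2\le2\,\mathrm{cut}_c$ and we are done. Otherwise every $v\in c$ is adjacent to at least $|\bar c|/2-|\bar c\setminus c|\ge|c|/4$ vertices of $c$.

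Let $J=\lceil\gamma^{-2}\rceil\le L$. For $v\in F$, let $\psi_v$ be the probability that $v$ is adjacent to at least one of $J$ independent uniform vertices of $c$. Then $\psi\ge1-(3/4)^J=1-O(\gamma^2)$ on $c$, and $|\psi|\le J\,\mathrm{vol}(c)/|c|$. By inclusion–exclusion and (3),
$$|\psi^\top r_i|\le2^J\tau^{-J/2}\eta\Delta\le\gamma^2|c|.$$
Hence by (16),
$$|x_i|\ge\psi^\top x_i\ge(1-O(\gamma^2))|c|-\sqrt{2\theta}\,J\,\mathrm{vol}(c)/|c| .$$
We have $\sqrt\theta\,J=O(\gamma^2)$ and $|c|^2\le2\,\mathrm{vol}(c)$. So $|c|^2-|x_i|^2\le2|c|(|c|-|x_i|)=O(\gamma^2)\mathrm{vol}(c)$. ∎

Let $m_c$ be the total weight of the candidates faithful to $c$. Call $c$ *full* if $m_c\ge1-\gamma$.

**Lemma 10.** *The candidates that are not faithful to a full piece satisfy $\sum z_i\,w(x_i)^+=O(\gamma)M$.*

*Proof.* We have $m_c\le Y_{cc}/(1-\theta)^2$ and $(H^2)_{cc}\le1$. So (14) gives
$$\sum_c(m_c-1)^+a_c\le O(\theta)\sum_ca_c+o(1)M$$
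for each of the choices $a_c=w_c^+$, $a_c=\mathrm{cut}_c$ and $a_c=\mathrm{vol}(c)$. Also $\sum_iz_i\mathrm{vol}(x_i)\le M$. By Lemma 9, every set $\mathcal S$ of pieces therefore satisfies
$$\sum_{c\in\mathcal S}\ \sum_{i\text{ faithful to }c}z_i\,w(x_i)^+\le\sum_{c\in\mathcal S}\min(m_c,1)\,w_c^++O(\gamma^2)M.\tag{18}$$

Take $\mathcal S$ to be all pieces. By (c), (2) and Lemma 8, we get $\sum_c(1-m_c)^+w_c^+=O(\gamma^2)M$. So the pieces that are not full have $\sum w_c^+=O(\gamma)M$. Apply (18) to these pieces, and add the bound of Lemma 8. ∎

*Proof of Theorem 4.* The algorithm does not know the pieces, so it groups the large candidates using the graph alone. It uses the seminorm
$$\|f\|_*=\max_{j\text{ large}}\ \frac{|x_j^\top Bf|}{\mathrm{vol}(x_j)}.$$
By (17), $\|x_i-c\|_*\le2\sqrt\theta$ whenever $i$ is faithful to $c$.

The *ball* of a large candidate consists of the large candidates within distance $4\sqrt\theta$ of it. Call the candidate *dense* if its ball has weight at least $1-\gamma$. Every candidate faithful to a full piece is dense.

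Choose a maximal family of disjoint balls of dense candidates, and start a group from each. Add each remaining dense candidate to a group whose starting ball meets its own ball. Every group has weight at least $1-\gamma$ and diameter at most $16\sqrt\theta$.

Put $h_i=w(x_i)-32\sqrt\theta\,\mathrm{vol}(x_i)$. For $i$ and $j$ in the same group,
$$2x_i^\top Bx_j\ge x_i^\top Bx_i+x_j^\top Bx_j-16\sqrt\theta\,\big(\mathrm{vol}(x_i)+\mathrm{vol}(x_j)\big).$$
Since $2|x_i||x_j|\le|x_i|^2+|x_j|^2$, this gives $x_i^\top Ax_j\ge(h_i+h_j)/2$. For a group $g$, let $x_g=\sum_{i\in g}z_ix_i$. Then
$$w(x_g)\ge\Big(\sum_{i\in g}z_i\Big)\sum_{i\in g}z_ih_i,\qquad\text{and so}\qquad w(x_g)^+\ge(1-\gamma)\sum_{i\in g}z_ih_i .$$
Sum over the groups, and use $h_i\le\mathrm{vol}(x_i)$, Lemma 10 and (c). We obtain
$$\sum_gw(x_g)^+\ge\sum_cw_c-O(\gamma)M .$$

Finally apply Lemma 2 to the vectors $x_g$ of positive value together with the vectors $K+y_K$. By (d), the resulting clustering of $W$ has value at least
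$$\sum_cw_c+\sum_Kw(K+b_K)-O(\gamma)M=\sum_{C\in\mathcal C^*}w(C\cap W)-O(\gamma)M.\qquad∎$$

This completes the proof of Theorem 2.

## 4 Conclusion and Open Problems

An approximation scheme for correlation clustering does not need to choose its same-cluster queries. The answers on $O_\varepsilon(k^2)$ random pairs suffice, and the exponent is optimal unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

Two questions remain. The first is whether random pairs allow a sample size and running time polynomial in $1/\varepsilon$, as chosen queries do. The second concerns the case in which $k$ is a hard limit, and the oracle's clustering is optimal only among $k$-clusterings. The exchange in Lemma 4 opens a new cluster and is then unavailable. We do not know whether a number of random pairs polynomial in $k$ suffices in that case.

## References

1. N. Ailon, A. Bhattacharya, R. Jaiswal. Approximate correlation clustering using same-cluster queries. LATIN 2018. arXiv:1712.06865.
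2. A. El Alaoui, M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NIPS 2015.
3. A. Anandkumar, D. Hsu, S. M. Kakade. A method of moments for mixture models and hidden Markov models. COLT 2012.
4. H. Ashtiani, S. Kushagra, S. Ben-David. Clustering with same-cluster queries. NIPS 2016.
5. N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning* 56, 2004.
6. N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl. Understanding the cluster LP for correlation clustering. STOC 2024. arXiv:2404.17509.
7. M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *J. Comput. Syst. Sci.* 71, 2005.
8. V. Cohen-Addad, E. Lee, S. Li, A. Newman. Handling correlated rounding error via preclustering: a 1.73-approximation for correlation clustering. FOCS 2023.
9. N. Fischer, E. Kipouridis, J. Klausen, M. Thorup. A faster algorithm for constrained correlation clustering. arXiv:2501.03154.
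10. L. Fortnow, R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *J. Comput. Syst. Sci.* 77, 2011.
11. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
12. D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.
13. I. Giotis, V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing* 2, 2006.
14. M. Karpinski, W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. STOC 2009.
15. J.-H. Lin, J. S. Vitter. Approximation algorithms for geometric median problems. *Inf. Process. Lett.* 44, 1992.
16. L. Lovász, B. Szegedy. Szemerédi's lemma for the analyst. *Geom. Funct. Anal.* 17, 2007.
17. A. Mazumdar, B. Saha. Query complexity of clustering with side information. NIPS 2017.
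18. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.
19. R. Rao K. N., J. Schlöter, S. Davies, A. Ouchene, Y. Nazari. Correlation clustering with random partial information. arXiv:2608.16315.
20. B. Saha, S. Subramanian. Correlation clustering with same-cluster queries bounded by optimal cost. ESA 2019. arXiv:1908.04976.
21. K. Wagstaff, C. Cardie. Clustering with instance-level constraints. ICML 2000.
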